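\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\title{What Symmetry Determines About Spectral Bias on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rotation-invariant kernel is easy to diagonalize on the uniform measure, but it is trained on data that lack this symmetry. Lavie and Ringel showed that the symmetric spectrum still limits how fast a feature is learned from any dataset, and left open whether their bound is tight. We determine what that spectrum does and does not fix for random spherical harmonics in high dimension. It fixes the order of learning: for a class of kernels that we characterize, and which contains the Laplace and Mat\'ern kernels, the delay between consecutive degrees is at least as long on every dataset as on uniform data. It fixes nothing about a single learning curve beyond the known bound: every spectral measure compatible with that bound is produced by some dataset. For degree $\ell\ge3$ in dimension $d$, the best dataset accelerates learning by exactly $E_\ell^2d$, where $E_\ell$ is the ground-state energy of the spherical $\ell$-spin glass. Among distributions with importance ratio at most $M$, for $1\ll\log M\ll d$, the best acceleration is exactly $2\log M$.
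\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) describes both the posterior mean of a Gaussian process and the output of a very wide neural network \citep{lee2018,jacot2018}. It learns eigenfunctions of the kernel with large eigenvalues before those with small ones. This preference is called spectral bias, and it yields accurate learning curves once the kernel has been diagonalized on the data distribution \citep{bordelon2020,simon2023}.

The diagonalization is explicit when the data share the symmetry of the kernel. For a fully connected network and uniform data on the sphere, the eigenfunctions are the spherical harmonics. Each additional degree then costs a factor of order $d$ in samples \citep{basri2019,ghorbani2021}. Real data are not uniform, so one has to ask how much of this picture belongs to the model.

\citet{lavie2024} proposed to train on an arbitrary dataset $D$ and to read off the result on the symmetric measure $q$. Let the target $\phi$ be an eigenfunction on $q$ with eigenvalue $\lambda$. They proved that the fraction of $\phi$ recovered from $P$ samples at ridge $\sigma^2$, its \emph{cross-dataset learnability}, satisfies
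\begin{equation}
\cL\le \lambda P\,\E_D[\phi^2]/\sigma^2 .
\label{eq:LR}
\end{equation}
In experiments with random harmonics on image data they saw the degrees learned in order, with predictable gaps. An upper bound for each degree separately cannot prove such an ordering. Nor does it say whether symmetry imposes further constraints, and they listed the tightness of \eqref{eq:LR} as an open problem.

This paper answers both questions for dot-product kernels and the random harmonic targets of those experiments, in the limit of high dimension.

\textbf{Our main contributions are}:
\begin{itemize}
\itemsep0em
\item We compare consecutive degrees on an arbitrary dataset at an arbitrary ridge. Under a mild regularity assumption, uniform data have the smallest gaps between degrees if and only if the derivatives of the kernel at zero form a log-convex sequence (Theorem~\ref{thm:order}).
\item We classify the limiting learning curves of one feature over all datasets. The first-moment identity behind \eqref{eq:LR} is the only constraint (Theorem~\ref{thm:all}).
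\item We find the fastest curve. A dataset chosen with knowledge of the target gains one power of $d$, with a constant given by a spin glass (Theorem~\ref{thm:all} and Corollary~\ref{cor:best}).
\item We compute the optimal learning curve for i.i.d.\ data of bounded importance ratio at any fixed positive ridge, using only the spectrum on $q$ (Theorem~\ref{thm:ratio}).
\end{itemize}

\subsection{Related Works}

\emph{Spectral bias with and without symmetric data.} Learning curves on the uniform sphere are known precisely \citep{ghorbani2021,xiao2022}, including the effective ridge generated by high degrees. \citet{yang2019} proved an ordering of the eigenvalues on symmetric measures. Non-uniform data have been treated under distributional assumptions \citep{basri2020,donhauser2021,rizzi2026} or through an ansatz for the eigenfunctions \citep{karkada2025}. The closest work is \citet{lavie2024}, whose setting we adopt. Theorem~\ref{thm:all} is similar in spirit to results showing that any convergence curve is possible for GMRES \citep{greenbaum1996} and that descent patterns can be designed in linear regression \citep{chen2021}. Here the kernel and the target are given, and only the inputs may be chosen.

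\emph{Choosing the training distribution.} \citet{canatar2021} optimize the training measure within a replica formula, and \citet{ma2023} give minimax rates under bounded importance ratios. \citet{sorscher2022} and \citet{kolossov2024} analyze data selection in perceptrons and generalized linear models. Our fastest datasets consist of near-maximizers of a Gaussian field. It is known that such fields have exponentially many nearly orthogonal near-maximizers \citep{huang2023}. We need their average to line up with the field itself, and we prove this with the Hermite expansion method used for disorder chaos by \citet{chatterjee2014}.

\section{Learnability as a Spectral Measure}
\label{sec:setting}

Inputs lie on $\mathbb S^{d-1}$, and $q$ is the uniform probability measure. The kernel is
\[
k(x,x')=K(x\cdot x'),\qquad K(t)=\sum_{n\ge0}a_nt^n,\qquad a_n\ge0,\quad K(1)\le1 .
\]
Its reproducing kernel Hilbert space is $\cH$, with norm $\|\cdot\|$, and $k_x=k(x,\cdot)$. We keep $K$ and the degree $\ell$ fixed as $d\to\infty$, and constants may depend on both.

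Let $V_j$ be the space of spherical harmonics of degree $j$. It has dimension $N_j\sim d^j/j!$ and an $L^2(q)$-orthonormal basis $(Y_{ja})_a$. Then
\[
k=\sum_j\lambda_jN_jQ_j,\qquad Q_j(x,x')=\frac1{N_j}\sum_aY_{ja}(x)Y_{ja}(x'),\qquad Q_j(x,x)=1,\qquad \lambda_jN_j\to a_j .
\]
We assume $a_\ell>0$ and write $\lambda=\lambda_\ell$, $N=N_\ell$, $Q=Q_\ell$ and $\tau=\sum_{n\ge\ell}a_n$. The target is a function $\phi\in V_\ell$ with $\E_q\phi^2=1$. A \emph{random harmonic} is drawn uniformly from these functions.

For a probability measure $p$ and $\kappa>0$, let $\hat f$ minimize $\E_p(\phi-f)^2+\kappa\|f\|^2$. We identify a dataset $D$ of $P$ points, repetitions allowed, with its empirical measure. Then $p=D$ and $\kappa=\sigma^2/P$ give exactly the KRR predictor. When $p$ is a population, $\hat f$ is the equivalent-kernel predictor. The cross-dataset and in-distribution learnabilities are
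\[
\cL_p(\kappa)=\E_q[\phi\hat f],\qquad \cL^{\rm in}_p(\kappa)=\E_p[\phi\hat f]\,/\,\E_p[\phi^2].
\]

\begin{definition}[Spectral measure of a dataset]
Let $\Sigma_p=\E_p[k_x\otimes k_x]$, an operator on $\cH$, and let $e=\sqrt\lambda\,\phi$, a unit vector of $\cH$. The measure $\mu_p$ is the spectral measure of $\Sigma_p/\lambda$ at $e$.
\end{definition}

Thus $\mu_p$ is a probability measure on $[0,\infty)$. It is the distribution of the rates at which the parts of $\phi$ are learned, relative to uniform data, and $\mu_q=\delta_1$. Since $\hat f=\Sigma_p(\Sigma_p+\kappa)^{-1}\phi$ and $\E_q[\phi f]=\lambda\langle\phi,f\rangle$,
\begin{equation}
\cL_p(\kappa)=\int\frac{\lambda s}{\lambda s+\kappa}\,d\mu_p(s),\qquad \int s\,d\mu_p(s)=\E_p\phi^2 .
\label{eq:spectral}
\end{equation}
The same measure describes training without a ridge. Under the gradient flow $\dot f=\Sigma_p(\phi-f)$ started at zero, the learnability at time $t$ is $1-\int e^{-\lambda st}d\mu_p$ and the loss on $p$ is $\int se^{-2\lambda st}d\mu_p$.

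\subsection{Interpreting the Known Bound}

The bound \eqref{eq:LR} uses only the mean of $\mu_p$. The next proposition identifies its slack and connects populations to samples.

\begin{proposition}
\label{prop:basic}
Let $u=\lambda\E_p[\phi^2]/\kappa>0$. Then
\begin{equation}
\cL_p=u\,(1-\cL_p^{\rm in}),\qquad \cL_p\le\frac{u}{1+u}\le\cL_p^{\rm in}.
\label{eq:jensen}
\end{equation}
If $D$ consists of $P$ independent samples from $p$ and $\sigma^2>0$, then
\begin{equation}
\cL_p\big((1+\sigma^2)/P\big)\le\E\,\cL_D(\sigma^2/P)\le\cL_p(\sigma^2/P).
\label{eq:sandwich}
\end{equation}
The proof is given in Appendix~\ref{app:basic}.
\end{proposition}

\section{A Dataset-Universal Order of Learning}
\label{sec:order}

Write $\bL_{j,p}(\kappa)$ for the cross-dataset learnability averaged over random harmonics of degree $j$. Learnability is a quadratic form in $\phi$ whose matrix lies between $0$ and $I$, so a single random harmonic differs from this average by $O(N_j^{-1/2})$ in mean square. Put
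\[
r_n=\frac{K^{(n+1)}(0)}{K^{(n)}(0)}=\frac{(n+1)a_{n+1}}{a_n},\qquad C_\ell=\frac{r_\ell}{\inf_{n\ge\ell}r_n},\qquad \Gamma=\frac{\lambda_\ell}{\lambda_{\ell+1}}\sim\frac d{r_\ell}.
\]
The number $\Gamma$ is the gap between the two degrees on uniform data, where $\bL_{\ell+1,q}(\kappa/\Gamma)=\bL_{\ell,q}(\kappa)$.

\begin{theorem}
\label{thm:order}
Suppose that every $a_n$ is positive and that $\sup_na_n/a_{n+1}<\infty$. For every $\ell\ge0$,
\begin{equation}
\bL_{\ell+1,p}(\kappa/\Gamma)\le C_\ell\,\bL_{\ell,p}(\kappa)+o(1),
\label{eq:order}
\end{equation}
uniformly over all probability measures $p$ on the sphere and all $\kappa>0$. The inequality holds for every $\ell$ with $1$ in place of $C_\ell$ if and only if $(r_n)$ is nondecreasing.
\end{theorem}

The proof is given in Appendix~\ref{app:order}, with an explicit version for finite $d$. Necessity is shown in Section~\ref{sec:latitude}. The idea is that a predictor $f$ for $\phi$ supplies a predictor $x_if$ for each $x_i\phi$. Since $\sum_ix_i^2=1$, these have the same total error as $f$ on any data.

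Because it is uniform in $\kappa$, the theorem includes ridgeless interpolation. Combining it with both sides of \eqref{eq:sandwich} gives a statement about sample sizes.

\begin{corollary}
In the setting of Theorem~\ref{thm:order}, let $\bL_j(P)$ be the expected learnability of a random harmonic of degree $j$ from $P$ independent samples of an arbitrary distribution, at ridge $\sigma^2>0$. Then
\[
\bL_{\ell+1}(P')\le C_\ell\,\bL_\ell(P)+o(1)\qquad\text{whenever}\quad P'\le\frac{\sigma^2}{1+\sigma^2}\,\Gamma P .
\]
\end{corollary}

The Laplace and Mat\'ern kernels are scale mixtures of Gaussian kernels. For them $K^{(n)}(0)$ is a moment sequence, hence log-convex, and $a_n$ decays as a power of $n$. So $C_\ell=1$: no dataset shortens the gap between degrees. The kernels of a one-hidden-layer ReLU network with a bias also have positive power-law coefficients, so \eqref{eq:order} holds for them with a finite $C_\ell$. The Gaussian kernel itself fails the ratio assumption.

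In distribution the comparison runs the other way. The same proof shows that the averaged in-distribution learnability of degree $\ell+1$ catches up with that of degree $\ell$ once $\kappa$ is divided by $O(d)$, on any data. See \eqref{eq:in}.

\section{Every Learning Curve Allowed by the Bound Occurs}
\label{sec:all}

Let $\mathcal M$ be the set of probability measures on $[0,\infty)$ with mean at most one. It is compact for weak convergence, which we metrize by the bounded-Lipschitz distance.

\begin{definition}[Realization]
A dataset $D$ \emph{realizes $\mu$ at level $v$ within $\epsilon$} if $|\E_D[\phi^2]/v-1|\le\epsilon$ and the law of $s/v$ under $\mu_D$ is within distance $\epsilon$ of $\mu$.
\end{definition}

By \eqref{eq:spectral}, only members of $\mathcal M$ can be realized for arbitrarily small $\epsilon$. If $D$ does not depend on $\phi$, then $\E_D\phi^2$ has expectation one. In general the level cannot exceed $\max\phi^2$.

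To describe this maximum, consider the centered Gaussian field on $\mathbb S^{d-1}$ with covariance $(x\cdot x')^\ell$. For $\ell\ge3$ its maximum divided by $\sqrt d$ converges in probability to a constant $E_\ell$, the ground-state energy of the spherical $\ell$-spin model \citep{auffinger2013,subag2017}. For example $E_3\approx1.657$ and $E_4\approx1.794$.

\begin{theorem}
\label{thm:all}
Let $\phi$ be a random harmonic of degree $\ell$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $\ell\ge1$. For every $\mu\in\mathcal M$ there are datasets, not depending on $\phi$, that realize $\mu$ at level $1$ within $\epsilon$ with probability tending to one.
\item[(b)] Let $\ell\ge3$. Then $\max\phi^2/d\to E_\ell^2$ in probability. For every sequence $1\le v_d\le E_\ell^2d$, with probability tending to one, every $\mu\in\mathcal M$ is realized at level $v_d$ within $\epsilon$ by some dataset.
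\end{enumerate}
The proof is given in Appendices~\ref{app:blocks}--\ref{app:samples}.
\end{theorem}

So any limiting inequality for the learning curve that uses only $\lambda$ and $\E_D\phi^2$ already follows from \eqref{eq:spectral}. The choice $\mu=\delta_1$ shows that $u/(1+u)$ is attained at every level, and hence that \eqref{eq:LR} is tight at the onset of learning. The fastest gradient-flow curve over all datasets is $1-\exp(-\lambda E_\ell^2d\,t)$. The choice $\mu=\frac12\delta_0+\frac12\delta_2$ gives a dataset on which the training loss decays at twice the predicted rate, while learnability stalls at one half.

\begin{corollary}
\label{cor:best}
Let $\ell\ge3$, and fix $\sigma^2\ge0$ and $\epsilon\in(0,1)$. Let $P^*$ be the least size of a dataset on which KRR reaches learnability $1-\epsilon$ for a random harmonic. With probability tending to one,
\[
\sigma^2-o(1)\le\frac{\epsilon}{1-\epsilon}\,\lambda E_\ell^2d\,P^*\le\sigma^2+2\tau+o(1),
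\]
and $P^*\ge c\,(1-\epsilon)\,d^{\ell-1}$, where $c>0$ depends only on $\ell$.
\end{corollary}

Uniform data need order $d^\ell$ samples. The best dataset therefore saves exactly one degree, at every ridge.

\subsection{Data with a Bounded Importance Ratio}

The condition $p\le Mq$ describes the distributions obtained by keeping at least a fraction $1/M$ of a uniform stream of examples.

\begin{theorem}
\label{thm:ratio}
Let $\ell\ge3$ and $\sigma^2>0$. Suppose that $M\to\infty$, that $\log M=o(d)$, and that
\[
\frac{\lambda P\cdot2\log M}{\sigma^2+\tau}\to u\in(0,\infty).
\]
Then, in probability over the random harmonic,
\[
\sup_{p\le Mq}\ \E_{D\sim p^P}\,\cL_D(\sigma^2/P)\to\frac u{1+u}.
\]
The proof is given in Appendix~\ref{app:samples}.
\end{theorem}

The supremum includes distributions tailored to $\phi$, yet the importance ratio enters only through its logarithm. The term $\tau$ is the limiting trace of the spectrum on $q$ from degree $\ell$ upward. The optimal rule is a form of hard-example mining. One perturbs the target slightly, draws $M$ candidates, and keeps one with a nearly extreme label. A small fraction of unselected examples is added to pin down the lower degrees.

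\section{Vignettes}

The two examples below show that the conditions in Theorem~\ref{thm:order} and Theorem~\ref{thm:all}(b) are needed.

\subsection{Uncentered Data Can Reverse the Order}
\label{sec:latitude}

Let $p$ be uniform on the latitude $x_1=c$, with $0<c<1$, and let $a_j>0$. The homogeneous harmonic polynomials of degree $j$ in $x_2,\dots,x_d$ span a subspace of $V_j$ of dimension $(1-o(1))N_j$. On the latitude the kernel is again a dot-product kernel, with profile $K(c^2+(1-c^2)t)$. A unit vector $\phi$ of this subspace is therefore an eigenfunction on $p$, with
\[
\text{eigenvalue}\sim(1-c^2)^jK^{(j)}(c^2)\,d^{-j},\qquad \E_p\phi^2\sim(1-c^2)^j .
\]
Since $\lambda_j\sim K^{(j)}(0)d^{-j}$, formula \eqref{eq:resolvent} below gives, at zero ridge,
\[
\bL_{j,p}(0^+)\to\frac{K^{(j)}(0)}{K^{(j)}(c^2)}=1-r_jc^2+O(c^4).
\]
If $r_{\ell+1}<r_\ell$ and $c$ is small, degree $\ell+1$ is learned strictly better than degree $\ell$. This proves the necessity claim in Theorem~\ref{thm:order}.

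For a concrete case take the bias-free ReLU Gaussian-process kernel, for which $K'(t)=\frac12+\frac1\pi\arcsin t$. At $c^2=\frac12$, linear features reach learnability $3/4$ and quadratic features reach $\sqrt3/2$.

\subsection{Quadratic Features Obey an Extra Constraint}

For $\ell=2$ we have $\phi(x)=x^\top Ax$, where the spectrum of $A$ follows the semicircle law. Clip the eigenvalues of $A$ at $\pm(1-\delta)\|A\|_{\rm op}$, remove the trace, and call the resulting harmonic $\psi$. A fraction $O(\delta^{3/2})$ of the eigenvalues moves, each by at most $\delta\|A\|_{\rm op}$.

Put $u=\lambda\max\phi^2/\kappa$ and $c=1/(1+u)$, and keep $u$ fixed. The trial function $\sqrt\lambda(\phi-c\psi)$ in \eqref{eq:primal} gives, for every dataset,
\[
\cL_D(\kappa)\le uc^2(1-\delta)^2+(1-c)^2+O(\delta^{5/2})+o(1).
\]
For small $\delta$ this is strictly below $u/(1+u)$. So $\delta_1$ cannot be realized at the top level when $\ell=2$.

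\section{Outlook}

The symmetric spectrum constrains arbitrary data in two ways. It limits the mean rate at which each feature is learned, and it ties the curves of consecutive degrees together. For a single random feature, the first constraint is the whole story.

Several questions remain open. We have not classified the joint curves of several degrees, nor treated targets that mix degrees. Corollary~\ref{cor:best} determines the constant only in the limit of large ridge, and Theorem~\ref{thm:ratio} excludes $\sigma=0$. The top level in Theorem~\ref{thm:all}(b) is reached by a search over superexponentially many candidates, so it is an existence result. Finally, the proofs use a symmetry group that acts transitively on the inputs, which is not the case for the permutation symmetry of transformers.

\begin{thebibliography}{99}\small

\bibitem[Arveson(1998)]{arveson1998} Arveson, W. Subalgebras of $C^*$-algebras III: Multivariable operator theory. \emph{Acta Mathematica}, 181, 1998.

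\bibitem[Auffinger et~al.(2013)]{auffinger2013} Auffinger, A., Ben Arous, G., and \v{C}ern\'y, J. Random matrices and complexity of spin glasses. \emph{Communications on Pure and Applied Mathematics}, 66, 2013.

\bibitem[Basri et~al.(2019)]{basri2019} Basri, R., Jacobs, D., Kasten, Y., and Kritchman, S. The convergence rate of neural networks for learned functions of different frequencies. \emph{NeurIPS}, 2019.

\bibitem[Basri et~al.(2020)]{basri2020} Basri, R., Galun, M., Geifman, A., Jacobs, D., Kasten, Y., and Kritchman, S. Frequency bias in neural networks for input of non-uniform density. \emph{ICML}, 2020.

\bibitem[Beckner(1992)]{beckner1992} Beckner, W. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 89, 1992.

\bibitem[Bordelon et~al.(2020)]{bordelon2020} Bordelon, B., Canatar, A., and Pehlevan, C. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 2020.

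\bibitem[Canatar et~al.(2021)]{canatar2021} Canatar, A., Bordelon, B., and Pehlevan, C. Out-of-distribution generalization in kernel regression. \emph{NeurIPS}, 2021.

\bibitem[Chatterjee(2014)]{chatterjee2014} Chatterjee, S. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[Chen et~al.(2021)]{chen2021} Chen, L., Min, Y., Belkin, M., and Karbasi, A. Multiple descent: Design your own generalization curve. \emph{NeurIPS}, 2021.

\bibitem[Donhauser et~al.(2021)]{donhauser2021} Donhauser, K., Wu, M., and Yang, F. How rotational invariance of common kernels prevents generalization in high dimensions. \emph{ICML}, 2021.

\bibitem[Ghorbani et~al.(2021)]{ghorbani2021} Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Goldberg \& Jerrum(1995)]{goldberg1995} Goldberg, P. and Jerrum, M. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

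\bibitem[Greenbaum et~al.(1996)]{greenbaum1996} Greenbaum, A., Pt\'ak, V., and Strako\v{s}, Z. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM Journal on Matrix Analysis and Applications}, 17, 1996.

\bibitem[Haussler(1995)]{haussler1995} Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A}, 69, 1995.

\bibitem[Huang \& Sellke(2023)]{huang2023} Huang, B. and Sellke, M. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.

\bibitem[Jacot et~al.(2018)]{jacot2018} Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem[Karkada et~al.(2025)]{karkada2025} Karkada, D., Turnbull, J., Liu, Y., and Simon, J.~B. Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878, 2025.

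\bibitem[Kolossov et~al.(2024)]{kolossov2024} Kolossov, G., Montanari, A., and Tandon, P. Towards a statistical theory of data selection under weak supervision. \emph{ICLR}, 2024.

\bibitem[Kunisky et~al.(2024)]{kunisky2024} Kunisky, D., Moore, C., and Wein, A.~S. Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS}, 2024.

\bibitem[Lavie \& Ringel(2024)]{lavie2024} Lavie, I. and Ringel, Z. Demystifying spectral bias on real-world data. arXiv:2406.02663, 2024.

\bibitem[Lee et~al.(2018)]{lee2018} Lee, J., Bahri, Y., Novak, R., Schoenholz, S., Pennington, J., and Sohl-Dickstein, J. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

\bibitem[Ma et~al.(2023)]{ma2023} Ma, C., Pathak, R., and Wainwright, M.~J. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Opper \& Vivarelli(1998)]{opper1998} Opper, M. and Vivarelli, F. General bounds on Bayes errors for regression with Gaussian processes. \emph{NeurIPS}, 1998.

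\bibitem[Pisier(1981)]{pisier1981} Pisier, G. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[Rizzi et~al.(2026)]{rizzi2026} Rizzi, L., Wortsman Zurich, A., and Loureiro, B. Learning between the peaks: Sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.

\bibitem[R\"odl(1985)]{rodl1985} R\"odl, V. On a packing and covering problem. \emph{European Journal of Combinatorics}, 6, 1985.

\bibitem[Simon et~al.(2023)]{simon2023} Simon, J.~B., Dickens, M., Karkada, D., and DeWeese, M. The eigenlearning framework: A conservation law perspective on kernel ridge regression and wide neural networks. \emph{TMLR}, 2023.

\bibitem[Sorscher et~al.(2022)]{sorscher2022} Sorscher, B., Geirhos, R., Shekhar, S., Ganguli, S., and Morcos, A. Beyond neural scaling laws: Beating power law scaling via data pruning. \emph{NeurIPS}, 2022.

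\bibitem[Subag(2017)]{subag2017} Subag, E. The complexity of spherical $p$-spin models: A second moment approach. \emph{Annals of Probability}, 45, 2017.

\bibitem[Xiao et~al.(2022)]{xiao2022} Xiao, L., Hu, H., Misiakiewicz, T., Lu, Y.~M., and Pennington, J. Precise learning curves and higher-order scaling limits for dot product kernel regression. \emph{NeurIPS}, 2022.

\bibitem[Yang \& Salman(2019)]{yang2019} Yang, G. and Salman, H. A fine-grained spectral perspective on neural networks. arXiv:1907.10599, 2019.

\end{thebibliography}

\appendix

\section{Preliminaries and Proof of Proposition~\ref{prop:basic}}
\label{app:basic}

The Gegenbauer expansion of a monomial reads
\begin{equation}
(x\cdot x')^j=c_jQ_j+(1-c_j)R_j,\qquad c_j=\frac{j!\,N_j}{d(d+2)\cdots(d+2j-2)}=1-O(1/d),
\label{eq:monomial}
\end{equation}
where $R_j$ is a convex combination of the $Q_i$ with $i<j$. It gives $\lambda_jN_j\to a_j$ by dominated convergence, and $Q=(x\cdot x')^\ell+O(1/d)$ uniformly. Since $N_j$ is nondecreasing, $\lambda_j\le1/N$ for all $j\ge\ell$.

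For a finite positive measure $m$, put $\Sigma_m=\int k_x\otimes k_x\,dm$ and $\cL[m]=\langle e,\Sigma_m(\Sigma_m+1)^{-1}e\rangle$. Then $\cL_p(\kappa)=\cL[p/\kappa]$. Completing the square gives
\begin{align}
\cL[m]&=\min_{f\in\cH}\Big\{\int(e-f)^2dm+\|f\|^2\Big\},\label{eq:primal}\\
1-\cL[m]&=\min_{\zeta}\Big\{\Big\|e-\int k_x\,d\zeta\Big\|^2+\int\Big(\frac{d\zeta}{dm}\Big)^2dm\Big\},\label{eq:dual}
\end{align}
where $\zeta$ ranges over signed measures with a density with respect to $m$. By \eqref{eq:primal}, $\cL[m]$ increases with $m$. If $m=\sum m_i$ and $\zeta=\sum\zeta_i$, the last term of \eqref{eq:dual} is at most $\sum_i\int(d\zeta_i/dm_i)^2dm_i$, by Cauchy--Schwarz. In terms of the integral operator $\hat K_p$ of $k$ on $L^2(p)$,
\begin{equation}
\cL_p(\kappa)=\lambda\,\big\langle\phi,(\hat K_p+\kappa)^{-1}\phi\big\rangle_{L^2(p)} .
\label{eq:resolvent}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
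In $L^2(p)$ we have $\phi-\hat f=\kappa(\hat K_p+\kappa)^{-1}\phi$. Together with \eqref{eq:resolvent} this gives the identity in \eqref{eq:jensen}. Jensen's inequality in \eqref{eq:spectral} gives $\cL_p\le u/(1+u)$, and the identity then gives $\cL_p^{\rm in}\ge u/(1+u)$.

For the upper bound in \eqref{eq:sandwich}, insert the population minimizer into \eqref{eq:primal} and take expectations. This is the convexity argument of \citet{opper1998}.

The lower bound is Maurey's sampling argument \citep{pisier1981}. Let $\zeta=\alpha p$ be optimal in \eqref{eq:dual} for $m=Pp/(1+\sigma^2)$. For the sample $x^1,\dots,x^P$ use $P^{-1}\sum_i\alpha(x^i)\delta_{x^i}$. In expectation the first term grows by at most $\E_p\alpha^2/P$, and the second term is at most $\sigma^2\E_p\alpha^2/P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}

For a continuous function $y$ let
\[
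J_\kappa(y)=\min_{f\in\cH}\big\{\E_p(y-f)^2+\kappa\|f\|^2\big\}=\kappa\big\langle y,(\hat K_p+\kappa)^{-1}y\big\rangle_{L^2(p)} .
\]
This is a nonnegative quadratic form. So $J_\kappa(B)=\sum_iJ_\kappa(y_i)$ is well defined and additive on kernels $B=\sum_iy_i\otimes y_i$. By \eqref{eq:resolvent}, $J_\kappa(Q_j)=\kappa\,\bL_{j,p}(\kappa)/\lambda_j$.

\emph{The cost of multiplying by a coordinate.} For $f\in\cH$, the squared norm $\|f\|^2$ is the minimum of $\sum_n\|A_n\|_F^2/a_n$ over representations $f(x)=\sum_n\langle A_n,x^{\otimes n}\rangle$ by symmetric tensors. The minimizer $(A_n(f))_n$ is linear in $f$.

Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$. For a symmetric $n$-tensor $A$,
\[
\sum_i\|\mathrm{Sym}(b_i\otimes A)\|_F^2=\sum_i\frac{\|A\|_F^2+n\|A(b_i,\cdot)\|_F^2}{n+1}=\frac{d+n}{n+1}\|A\|_F^2 .
\]
This identity is familiar from shift operators on symmetric Fock space \citep{arveson1998}. It gives
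\begin{equation}
\sum_i\|x_if\|^2\le\sum_n\gamma_n\frac{\|A_n(f)\|_F^2}{a_n},\qquad \gamma_n=\frac{(d+n)\,a_n}{(n+1)\,a_{n+1}}\le\frac d{r_n}+\frac{a_n}{a_{n+1}} .
\label{eq:shift}
\end{equation}

\emph{The comparison.} Put $\gamma=\max\{\Gamma,\sup_{n\ge\ell}\gamma_n\}$ and $\gamma'=\max_{n<\ell}\gamma_n$, with $\gamma'=0$ if $\ell=0$. Let $n_*=O(d^{\ell-1})$ be the total dimension of the symmetric tensors of order below $\ell$.

Fix $\kappa'>0$. The vectors $e_a=\sqrt\lambda\,Y_{\ell a}$ are orthonormal in $\cH$. Let $f_a=\Sigma_p(\Sigma_p+\gamma\kappa')^{-1}e_a$, the minimizer in $J_{\gamma\kappa'}(e_a)$. The linear map sending $e_a$ to $(A_n(f_a)/\sqrt{a_n})_{n<\ell}$ is a contraction of rank at most $n_*$. Hence
\[
\sum_a\sum_{n<\ell}\|A_n(f_a)\|_F^2/a_n\le n_* .
\]
Use $x_if_a$ as a trial function for the target $x_ie_a$. From $\sum_ix_i^2=1$ and \eqref{eq:shift},
\[
\sum_{a,i}J_{\kappa'}(x_ie_a)\le\sum_aJ_{\gamma\kappa'}(e_a)+\kappa'\gamma'n_*=\gamma\kappa'N\,\bL_{\ell,p}(\gamma\kappa')+\kappa'\gamma'n_* .
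\]
The left side equals $\lambda N\,J_{\kappa'}\big((x\cdot x')Q_\ell\big)$. The three-term recurrence is
\[
(x\cdot x')Q_\ell=\alpha Q_{\ell+1}+(1-\alpha)Q_{\ell-1},\qquad \alpha=\frac{\ell+d-2}{2\ell+d-2}.
\]
So the left side is at least $\alpha\Gamma\kappa'N\,\bL_{\ell+1,p}(\kappa')$. Now take $\kappa'=\kappa/\Gamma$. Since $\gamma\ge\Gamma$ and learnability decreases in $\kappa$,
\begin{equation}
\bL_{\ell+1,p}(\kappa/\Gamma)\le\frac{\gamma}{\alpha\Gamma}\,\bL_{\ell,p}(\kappa)+\frac{\gamma'n_*}{\alpha\Gamma N}.
\label{eq:finite}
\end{equation}
This holds in every dimension $d\ge3$. As $d\to\infty$ we have $\alpha\to1$ and $\gamma/\Gamma\le C_\ell+o(1)$, and the last term is $O(1/d)$. This proves \eqref{eq:order}. If $(r_n)$ is nondecreasing then $C_\ell=1$, and the converse is in Section~\ref{sec:latitude}. \qed

The same argument with $\gamma_*=\sup_{n\ge0}\gamma_n=O(d)$ in place of $\gamma$ has no error term, and gives
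\begin{equation}
\alpha\,J_{\kappa/\gamma_*}(Q_{\ell+1})\le J_\kappa(Q_\ell).
\label{eq:in}
\end{equation}
Here $1-J_\kappa(Q_j)$ is the average of $\E_p[\phi\hat f]$ over random harmonics of degree $j$. This is the in-distribution statement of Section~\ref{sec:order}.

\section{Proof of Theorem~\ref{thm:all}(a)}
\label{app:blocks}

We begin with two reductions that also serve for part (b).

First, finitely supported measures on $(0,\infty)$ with mean exactly one are dense in $\mathcal M$, because missing mean can be supplied by a small atom far away. We may therefore assume that $\mu$ has this form.

Second, the transforms $\mu\mapsto\int\frac s{s+\kappa_0}d\mu$, for $\kappa_0>0$, are continuous and separate points on the compact set of probability measures with mean at most two. So it suffices to match $\E_p\phi^2/v$ and finitely many values $\cL_p(\kappa_0\lambda v)$ to sufficient accuracy. We may use any probability measure $p$ for this. Indeed, for fixed $d$, empirical measures are weakly dense and $p\mapsto\Sigma_p$ is continuous in operator norm.

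\emph{The dataset.} Fix an integer $m>\ell$. By the theorem of \citet{rodl1985}, there is a family of $(1-o(1))\binom d\ell/\binom m\ell$ subsets of $\{1,\dots,d\}$ of size $m$, called blocks, such that no $\ell$-set lies in two blocks. Assign to each block $B$ a number $s_B$ in the support of $\mu$, so that the empirical law of these numbers tends to $\mu$. Put
\[
\omega_B=\frac{s_B}{\sum_{B'}s_{B'}}=(1+o(1))\,s_B\binom m\ell\Big/\binom d\ell .
\]
To sample from $p$, choose $B$ with probability $\omega_B$. Set the coordinates in $B$ to independent uniform values $\pm m^{-1/2}$, and the other coordinates to zero.

\emph{Its spectrum.} For an $\ell$-set $S$ inside a block $B$, let
\[
\phi_S=\big(d(d+2)\cdots(d+2\ell-2)\big)^{1/2}\prod_{i\in S}x_i .
\]
These functions are orthonormal in $V_\ell$, and there are $(1-o(1))N$ of them. The function $\phi_S$ vanishes on the points of every other block. So does $\hat K_p\phi_S$, as one sees by flipping a coordinate of $S$ that lies outside that block.

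On the points of $B$, sign symmetry gives $\hat K_p\phi_S=\omega_B\vartheta_m\phi_S$, where
\[
\vartheta_m=\E\Big[K\Big(\frac1m\sum_{i\le m}\xi_i\Big)\xi_1\cdots\xi_\ell\Big]
\]
for independent uniform signs $\xi_i$. The coefficient of $a_n$ in $\binom m\ell\vartheta_m$ is the probability that a uniform word of length $n$ on $m$ letters has exactly $\ell$ letters of odd multiplicity. Hence $\binom m\ell\vartheta_m\to a_\ell$ as $m\to\infty$.

Let $d\to\infty$ and then $m\to\infty$. Both $\omega_B\vartheta_m/\lambda$ and $\E_p\phi_S^2$ equal $(1+o(1))s_B$, uniformly in $B$. By \eqref{eq:resolvent}, $\bL_{\ell,p}(\kappa_0\lambda)\to\int\frac s{s+\kappa_0}d\mu$. The learnability of a random harmonic concentrates around this average.

\emph{The level.} Write $\phi=T/(\E_qT^2)^{1/2}$, where $T$ is the centered Gaussian field with covariance $Q$. Then $\E_qT^2\to1$ in probability. The variable $\E_pT^2$ has mean one and variance $2\,\E_{p\otimes p}Q^2$. Each coordinate lies in a fraction $O(1/d)$ of the blocks, so two independent points of $p$ are orthogonal with probability $1-O(1/d)$. By \eqref{eq:monomial} the variance tends to zero, and $\E_p\phi^2\to1$ in probability. \qed

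\section{A Selection Rule Aligned with the Target}
\label{app:select}

From now on $\ell\ge3$. We treat two regimes together:
\[
\text{(U)}\quad M=d^d,\ \ w=E_\ell\sqrt d;\qquad\qquad \text{(S)}\quad M\to\infty,\ \ \log M=o(d),\ \ w=\sqrt{2\log M}.
\]
We may take $M$ to be an integer. In both regimes $w\to\infty$ and $w^2=O(d)$. Put $\Lambda=\lambda w^2$, which is of order $w^2/N$.

Let $Z_x=N^{-1/2}(Y_{\ell a}(x))_a\in\mathbb R^N$, and let $T(x)=\langle z,Z_x\rangle$ with $z$ standard Gaussian. As above, $\phi=T/(\E_qT^2)^{1/2}$. Put
\[
k^+=\sum_{j\ge\ell}\lambda_jN_jQ_j,\qquad \tau_d=k^+(x,x)\to\tau .
\]
Let $\cH^+\subset\cH$ be the Hilbert space of $k^+$, and let $\cH'$ be the orthogonal complement of $e$ in $\cH^+$. Write $k'_x$ for the projection of $k_x$ onto $\cH'$, so that $k_x^+=e(x)\,e+k'_x$.

\begin{proposition}
\label{prop:aligned}
There is a law $\nu$ of a pair $(x,\xi)\in\mathbb S^{d-1}\times\{\pm1\}$, depending on $z$, whose $x$-marginal is at most $Mq$ and which satisfies, in probability:
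\begin{enumerate}
\itemsep0em
\item[(i)] $\E_\nu(\xi\phi(x)-w)^2=o(w^2)$;
\item[(ii)] $\|\E_\nu[\xi k'_x]\|^2=o(\Lambda)$;
\item[(iii)] $\sum_{j<\ell}\sum_a\big(\E_\nu[\xi Y_{ja}(x)]\big)^2=o(1)$;
\item[(iv)] $\E_{\nu\otimes\nu}\,k^+(x,x')^2=o(w/N)$.
\end{enumerate}
\end{proposition}

Item (i) says that the selected labels are nearly extreme. Items (ii) and (iii) say that the selection creates no correlation between the label and any other feature.

\begin{lemma}
\label{lem:max}
For independent uniform points $x^1,\dots,x^M$,
\[
\E\max_iT(x^i)\ge(1-o(1))\,w,\qquad \E\max_iT(x^i)^2\le(1+o(1))\,w^2 .
\]
Moreover $\max\phi^2/d\to E_\ell^2$ in probability.
\end{lemma}

\begin{proof}
In regime (S), the Gaussian tail bound gives
\begin{equation}
\E\,(T(x)^2-w^2)_+\le2e^{-w^2/2}=2/M,
\label{eq:tail}
\end{equation}
which implies the second inequality. With probability $1-o(1)$ all the products $x^i\cdot x^j$ with $i\ne j$ are $o(1)$. By \eqref{eq:monomial}, so are the correlations of the $T(x^i)$. The Sudakov--Fernique comparison with independent variables gives the first inequality.

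For regime (U), Bernstein's inequality on great circles shows that a polynomial $y$ of degree at most $\ell$ is $\ell\max|y|$-Lipschitz in geodesic distance. By \eqref{eq:monomial}, the $\ell$-spin field has the law of $\sqrt{c_\ell}\,T+T'$, where $T'$ is a Gaussian polynomial with pointwise variance $O(1/d)$. A union bound over a $1/(2\ell)$-net, which has size $e^{O(d)}$, gives $\E\max|T'|=O(1)$. By Gaussian concentration, $\max T/\sqrt d$ and $\max|T|/\sqrt d$ therefore both tend to $E_\ell$ in $L^2$. This gives the second inequality and the last claim.

A cap of Euclidean radius $6/d$ has measure at least $(2/d)^d$. So, given $T$, some $x^i$ lies within $6/d$ of its maximizer, except with probability $e^{-2^d}$. The Lipschitz bound gives the first inequality.
\end{proof}

\emph{Definition of $\nu$.} Put $\beta=w\log^2d$ and $\rho=1-1/\log d$. Draw a pool of $M$ independent uniform points, and select one with probability proportional to $e^{\beta\langle z,Z_x\rangle}$. Let $\pi_z$ be the law of the selected point, averaged over the pool. Then $\pi_z\le Mq$.

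To sample from $\nu$, draw a uniform sign $\xi$ and a fresh standard Gaussian vector $z'$. Then draw $x$ from $\pi_{\tilde z}$, where $\tilde z=\rho\,\xi z+\sqrt{1-\rho^2}\,z'$.

The following lemma is the main estimate. Its proof expands in Hermite polynomials and writes derivatives in terms of replicas, as in \citet{chatterjee2014}. The decisive gain comes from projecting each coefficient onto the invariant tensors. Invariant expansions of this kind are studied by \citet{kunisky2024}.

\begin{lemma}
\label{lem:chaos}
Let $B$ be a continuous, rotation-invariant, positive semidefinite kernel with $B(x,x)\le1$. Let $\cH_B$ be its Hilbert space, $B_x=B(x,\cdot)$, and $\|B\|_r$ its norm in $L^r(q\otimes q)$. There is a deterministic number $c$, with $cT\in\cH_B$, such that for large $d$
\begin{align*}
\E_z\big\|\E_\nu B_x\big\|_{\cH_B}^2&\le2\|B\|_2+e^{-\log^2d},\\
\E_z\big\|\E_\nu[\xi B_x]-cT\big\|_{\cH_B}^2&\le2\varepsilon^3\|B\|_2+e^{-\log^2d}.
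\end{align*}
Here $\varepsilon=w^2N^{-1/2}(\log d)^{O(1)}$ does not depend on $B$ and tends to zero.
\end{lemma}

\begin{proof}
Let $F(z)=\int B_x\,d\pi_z(x)\in\cH_B$, and let $F=\sum_nF_n$ be its Hermite expansion. The function $F$ is smooth with bounded derivatives, and $\|F\|\le1$. Gaussian integration by parts gives
\[
\E\|F_n\|^2=\|A_n\|^2/n!,\qquad A_n=\E\,\nabla^nF(z)\in\cH_B\otimes(\mathbb R^N)^{\otimes n}.
\]
Averaging over $z'$ multiplies $F_n$ by $\rho^n$, so
\begin{equation}
\E_\nu B_x=\sum_{n\text{ even}}\rho^nF_n(z),\qquad \E_\nu[\xi B_x]=\sum_{n\text{ odd}}\rho^nF_n(z).
\label{eq:hermite}
\end{equation}

\emph{Derivatives.} Fix the pool, and let $\langle\cdot\rangle$ denote the average over independent selections $y^1,y^2,\dots$ from it. For a function $G$ of $r$ selections,
\[
\nabla\langle G\rangle=\beta\,\Big\langle G\otimes\Big(\sum_{i\le r}Z_{y^i}-rZ_{y^{r+1}}\Big)\Big\rangle .
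\]
Apply this for $r=1,\dots,n$, and then average over the pool and over $z$. It follows that $A_n$ is an integral of tensors
\[
W=B_{x^0}\otimes Z_{x^1}\otimes\cdots\otimes Z_{x^n}
\]
against a signed measure of total variation at most $(2\beta)^nn!$.

\emph{Symmetry.} The orthogonal group acts isometrically on $\cH_B$ and on $\mathbb R^N$, by $B_x\mapsto B_{gx}$ and $Z_x\mapsto Z_{gx}$. The map $F$ is equivariant and the law of $z$ is invariant. So $A_n$ is fixed by the orthogonal projection $\Pi$ that averages over the group.

For Haar-distributed $g$, each point $gx^i$ is uniform. H\"older's inequality therefore gives, for any points $x^0,\dots,x^n$,
\[
\|\Pi W\|^2=\E_g\Big[B(x^0,gx^0)\prod_{i=1}^nQ(x^i,gx^i)\Big]\le\|B\|_2\,\|Q\|_{2n}^n .
\]
A harmonic $Y$ of degree $j$ satisfies $\|Y\|_r\le(r-1)^{j/2}\|Y\|_2$ for $r\ge2$ \citep{beckner1992}. Hence $\|Q\|_{2n}\le(2n)^{\ell/2}N^{-1/2}$.

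Put $n_0=\lceil\log^3d\rceil$ and $\varepsilon=4n_0(2n_0)^{\ell/2}\beta^2N^{-1/2}$. Then $\varepsilon\to0$, because $w^2=O(d)$ and $\ell\ge3$. For $n\le n_0$ we obtain
\[
\E\|F_n\|^2\le(2\beta)^{2n}\,n!\,\|B\|_2\,\|Q\|_{2n}^n\le\varepsilon^n\|B\|_2 .
\]
The terms of \eqref{eq:hermite} with $n>n_0$ contribute at most $\rho^{2n_0}\le e^{-\log^2d}$ in total.

\emph{The linear term.} The map $F_1$ is linear and equivariant. So $F_1(z)(x)=\langle z,v_x\rangle$, where $v_x\in\mathbb R^N$ depends equivariantly on $x$ and is fixed by the stabilizer of $x$. Zonal harmonics are unique up to scale, so $v_x=cZ_x$ and $F_1=cT$. Summing the other terms of \eqref{eq:hermite}, which are orthogonal, proves both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aligned}]
(i) The selection probabilities on the pool have entropy at most $\log M$. So the selected value $\langle\tilde z,Z_x\rangle$ is on average within $(\log M)/\beta=o(w)$ of the largest value in the pool. Also $\E[\xi z\mid\tilde z]=\rho\tilde z$. Lemma~\ref{lem:max} gives $\E_z\E_\nu[\xi T(x)]\ge(1-o(1))w$.

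Since $x$ belongs to the pool, the same lemma gives $\E_z\E_\nu T(x)^2\le(1+o(1))w^2$. Expanding the square yields $\E_z\E_\nu(\xi T(x)-w)^2=o(w^2)$. Finally $\E_qT^2\to1$ in probability.

(ii) Apply Lemma~\ref{lem:chaos} with $B=k^+$, for which $\|B\|_2^2=\sum_{j\ge\ell}\lambda_j^2N_j\le1/N$. The projection onto $\cH'$ removes $cT$. Up to powers of $\log d$, the bound is $w^6/N^2$. This is of order $\Lambda\,w^4/N=O(\Lambda/d)$.

(iii) Let $n_<=\sum_{j<\ell}N_j$ and $B=n_<^{-1}\sum_{j<\ell}N_jQ_j$. Then $\|B\|_2=n_<^{-1/2}$, and $c=0$ because $T\notin\cH_B$. The sum in (iii) equals $n_<\|\E_\nu[\xi B_x]\|_{\cH_B}^2$. Up to powers of $\log d$, its expectation is at most $n_<^{1/2}w^6N^{-3/2}=O(d^{5/2-\ell})$.

(iv) Take $B=(k^+)^2$. For $j\ge\ell$ we have
\[
\|Q_j\|_4\le\min\big\{3^{j/2}N_j^{-1/2},\,N_j^{-1/4}\big\}=O(N^{-1/2}),
\]
using the first bound for $j<2\ell$ and the second otherwise. So $\|B\|_2=\|k^+\|_4^2=O(1/N)$. The left side of (iv) equals $\|\E_\nu B_x\|_{\cH_B}^2$, so its expectation is $O(1/N)$.

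In each case Markov's inequality completes the proof.
\end{proof}

\section{Regression on Selected Samples}
\label{app:samples}

On events of probability tending to one, the error terms in Proposition~\ref{prop:aligned} are bounded by deterministic sequences of the stated order. We fix targets in these events. The remaining randomness comes from sampling, and $o_P$, $O_P$ refer to it.

Let $x^1,\dots,x^P$ be independent samples from a law $p_0$, with $P=O(1/\Lambda)$. Give each point its own deterministic ridge $\sigma_i^2$, bounded below by a positive constant. Put
\[
m_0=\sum_i\sigma_i^{-2}\delta_{x^i},\qquad c_i=\frac1{\sigma_i^2+\tau_d},\qquad g=\Lambda\sum_ic_i,\qquad \theta=\frac g{1+g}.
\]
Let $\Sigma'=\E_{p_0}[k'_x\otimes k'_x]$ and $\eta=\Lambda/w$. Let $\psi_x$ be the projection of $k'_x$ onto the spectral subspace of $\Sigma'$ in $\cH'$ for the interval $[0,\eta]$. Put $\chi(x)=\tau_d-\|\psi_x\|^2\in[0,1]$.

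\begin{lemma}[Upper bound]
\label{lem:upper}
Suppose that $\E_{p_0}e^2\le(1+o(1))\Lambda$ and $\E_{p_0}[e^2\chi]=o(\Lambda)$. Then $\E\,\cL[m_0+bq]\le\theta+o(1)$ whenever $0\le b=O(1/\Lambda)$. Both hypotheses hold for $p_0=\nu$.
\end{lemma}

\begin{proof}
Let $h=\sum_ic_i\,e(x^i)\,\psi_{x^i}\in\cH'$. By Cauchy--Schwarz, $\|\E_{p_0}[e(x)\psi_x]\|^2\le\eta\,\E_{p_0}e^2$. Since $P^2\eta\Lambda=O(1/w)$,
\[
\E\|h\|^2\le\tau_d\Lambda\sum_ic_i^2+o(1)=O(1).
\]
Let $h_{-i}$ be $h$ without its $i$th term. It obeys the same bound, and
\[
(e-h)(x^i)=\sigma_i^2c_i\,e(x^i)+c_i\,\chi(x^i)\,e(x^i)-\langle h_{-i},\psi_{x^i}\rangle .
\]
The second term has mean square $o(\Lambda)$ by hypothesis. The third has mean square at most $\eta\,\E\|h_{-i}\|^2=o(\Lambda)$, by independence. Hence
\[
\E\int(e-h)^2dm_0\le\Lambda\sum_i\sigma_i^2c_i^2+o(1).
\]
Since $e-h\in\cH^+$, we also have $b\,\E_q(e-h)^2\le b(1+\|h\|^2)/N$, whose expectation is $O(w^{-2})$. Insert $f=\theta e+(1-\theta)h$ into \eqref{eq:primal}. The expected value is at most $\theta^2+(1-\theta)^2g+o(1)=\theta+o(1)$.

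For $p_0=\nu$, the first hypothesis follows from (i). The eigenvalues of $\Sigma'$ above $\eta$ sum to at most $\tr(\Sigma'^2)/\eta$, which is $o(1)$ by (iv). So $\E_\nu\chi\le\E_\nu e^2+o(1)=o(1)$. The second hypothesis now follows from $e^2\le2\Lambda+2\lambda(\xi\phi-w)^2$ and (i).
\end{proof}

\begin{lemma}[Lower bound]
\label{lem:lower}
Let $(x^i,\xi_i)$ be sampled from $\nu$. Suppose that $n_-=\sum_{j<\ell,\ \lambda_j>0}N_j$ is $o(1/\Lambda)$. Let $m_1$ be either
\begin{itemize}
\itemsep0em
\item $bq$, with $b$ of order $1/\Lambda$, or
\item a fixed positive multiple of the counting measure of $P_0$ further independent uniform points, with $P_0$ of order $1/\Lambda$.
\end{itemize}
Then $\cL[m_0+m_1]\ge\theta-o_P(1)$.
\end{lemma}

\begin{proof}
Let $\zeta_0=(1-\theta)\sqrt\Lambda\sum_ic_i\xi_i\delta_{x^i}$. Let $y=\sum(\int Y_{ja}\,d\zeta_0)Y_{ja}$, summed over the $n_-$ low-degree harmonics with $\lambda_j>0$. The squares of these harmonics sum to $n_-$ at every point. So by (iii),
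\[
\E\,\E_qy^2\le O(\Lambda)\big(P^2\,o(1)+Pn_-\big)=o(1/\Lambda).
\]
Use $\zeta=\zeta_0-yq$ in \eqref{eq:dual}. The low degrees cancel, so $\int k_x\,d\zeta=\int k_x^+\,d\zeta_0$.

If $m_1=bq$, the part $yq$ has penalty $\E_qy^2/b=o_P(1)$. In the second case, replace $yq$ by its empirical version on the $P_0$ points. Given $y$, the resulting squared error in $\cH$ and the penalty both have expectation $O(\E_qy^2/P_0)$, so both are $o_P(1)$.

By (i), the coordinate of $\int k_x^+\,d\zeta_0$ along $e$ is $(1-\theta)g+o_P(1)=\theta+o_P(1)$.

For the component in $\cH'$, write $\xi_ik'_{x^i}=\bar v+v_i$ with $\bar v=\E_\nu[\xi k'_x]$. By (ii), the vector $\sqrt\Lambda\sum_ic_i\bar v$ has norm $o(1)$, and $\|v_i\|^2\le\tau_d+o(1)$. The sum $\Lambda\sum_{i\ne j}c_ic_j\langle v_i,v_j\rangle$ has mean zero and variance $O(\Lambda^2P^2\tr\Sigma'^2)$, which is $o(1)$ by (iv). So this component has squared norm at most $(1-\theta)^2\tau_d\Lambda\sum_ic_i^2+o_P(1)$.

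The penalty for $\zeta_0$ is at most $(1-\theta)^2\Lambda\sum_i\sigma_i^2c_i^2$. Adding the terms gives
\[
1-\cL[m_0+m_1]\le(1-\theta)^2(1+g)+o_P(1)=1-\theta+o_P(1).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:all}(b)}

We work in regime (U). The claim about $\max\phi^2$ is part of Lemma~\ref{lem:max}. By compactness of $\mathcal M$ and the reductions of Appendix~\ref{app:blocks}, it suffices to treat one finitely supported $\mu$ of mean one, at finitely many values of $\kappa_0$.

\emph{Step 1: parity.} We symmetrize the final measure under $x\mapsto-x$. For a symmetric measure $p$, even and odd functions are orthogonal both in $\cH$ and in $L^2(p)$. By \eqref{eq:primal}, symmetrizing has the same effect as deleting from $K$ all terms with $n\not\equiv\ell\pmod2$. This leaves $\lambda$ and $\E_p\phi^2$ unchanged. We may therefore assume that these terms are absent. Then $n_-=O(d^{\ell-2})=o(1/\Lambda)$.

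\emph{Step 2: the form of the transform.} Let $A$ be the diagonal matrix of the atoms of $\mu$, and let $a$ be the unit vector of square roots of their masses. Then $b=A^{1/2}a$ is a unit vector, and $A=bb^\top+A'$ with $A'=A^{1/2}(I-aa^\top)A^{1/2}\succeq0$. By the Sherman--Morrison formula,
\[
\int\frac{s\,d\mu}{s+\kappa_0}=b^\top(A+\kappa_0)^{-1}b=\frac{G}{1+G},\qquad G=b^\top(A'+\kappa_0)^{-1}b=\sum_j\frac{\omega_j}{t_j+\kappa_0}.
\]
The last sum is finite, with $t_j\ge0$, $\omega_j>0$ and $\sum_j\omega_j=1$.

\emph{Step 3: the top level.} Fix a small $\delta>0$, and put $t'_j=t_j+\delta$ and $\omega'_j=(1-\delta)\omega_j$. Let $D_j$ be independent samples from $\nu$ of sizes $P_j=\lceil\omega'_j\tau/(t'_j\Lambda)\rceil$, and let
\[
p=\delta q+\sum_j\omega'_jD_j .
\]
At $\kappa=\kappa_0\Lambda$, a point of $D_j$ has ridge $\kappa P_j/\omega'_j\to\kappa_0\tau/t'_j$. Hence
\[
g\to\sum_j\frac{\omega'_j}{t'_j+\kappa_0}=G+O(\delta).
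\]
Lemma~\ref{lem:lower} bounds $\cL_p(\kappa_0\Lambda)$ below by $\theta-o_P(1)$, and Lemma~\ref{lem:upper} bounds its expectation above by $\theta+o(1)$. As it lies in $[0,1]$, it equals $\theta+o_P(1)$. By (i), $\E_p\phi^2/w^2\to1-\delta$ in probability. This settles the level $v=w^2$.

\emph{Step 4: lower levels.} Let $p'=(v/w^2)\,p+(1-v/w^2)\,\delta_{x^0}$, where $x^0$ is an independent uniform point. Put $m=p/(\kappa_0\Lambda)$. Then $m'=p'/(\kappa_0\lambda v)$ is $m$ plus an atom at $x^0$, so $\cL[m']\ge\cL[m]$.

Let $f$ be optimal in \eqref{eq:primal} for $m$. Since $m\ge\delta q/(\kappa_0\Lambda)$, we have $\E_q(e-f)^2=O(\Lambda)$, and so $(e-f)(x^0)=O_P(\sqrt\Lambda)$. The function $f+(e-f)(x^0)\,Q(x^0,\cdot)$ agrees with $e$ at $x^0$. Moreover
\[
\E_{x^0}\Big[\int Q(x^0,\cdot)^2\,dm+\|Q(x^0,\cdot)\|^2\Big]=\frac1{\kappa_0\Lambda N}+\frac1{\lambda N}=O(1).
\]
The triangle inequality in \eqref{eq:primal} gives $\cL[m']^{1/2}\le\cL[m]^{1/2}+o_P(1)$. So $p'$ has the required transform.

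This conclusion holds simultaneously for any fixed number $n$ of independent choices of $x^0$. The values of $\phi$ at these points are asymptotically independent standard Gaussians. One of them satisfies $\phi(x^0)^2\le\delta$, with a limiting probability that tends to one as $n$ grows. For that choice, $\E_{p'}\phi^2/v=1+O(\delta)+o_P(1)$, since $v\ge1$. As $n$ and $\delta$ are arbitrary, the proof is complete. \qed

\subsection*{Proof of Corollary~\ref{cor:best}}

The first inequality follows from \eqref{eq:jensen} and $\max\phi^2\sim E_\ell^2d$.

For the second, let $\sigma^2>0$ and use $P/2$ antipodal pairs. Draw a fraction $1-\delta$ of them from $\nu$ in regime (U), and the rest from $q$. By Step 1 above, this is equivalent to $P/2$ points with ridge $\sigma^2/2$, for a kernel whose tail sum is at most $\tau$. Lemma~\ref{lem:lower} applies with
\[
g\ge(1-\delta-o(1))\,\frac{\Lambda P}{\sigma^2+2\tau}.
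\]
Let $\delta\to0$. The case $\sigma=0$ follows because learnability increases as the ridge decreases.

For the last claim, let $f$ be the predictor for the target $e$, at any ridge. Then $\|f\|^2\le\langle e,f\rangle=\cL$. So the cosine of the angle between $\phi$ and the degree-$\ell$ part of $f$ is at least $\sqrt{\cL}$. In coordinates, that part lies in the cone
\[
\mathcal C=\Big\{\sum_{i\le P}\alpha_iZ_{x^i}:\ \alpha_i\in\mathbb R,\ x^i\in\mathbb S^{d-1}\Big\}\subset\mathbb R^N .
\]

Consider the half-spaces through the origin with normals in $\mathcal C$. Membership is decided by the sign of a polynomial of degree $\ell+1$ in $P(d+1)$ parameters. Their VC dimension is therefore $V=O(Pd)$ \citep{goldberg1995}. Two of them differ on a set whose Gaussian measure is the angle between their normals divided by $\pi$.

A class of VC dimension $V$ has $\delta$-packing number at most $(C/\delta)^{V}$ under any probability measure \citep{haussler1995}. Dudley's entropy integral then bounds the expected largest cosine between $\phi$ and $\mathcal C$ by $C'\sqrt{Pd/N}$. This largest cosine is a $1$-Lipschitz function of $\phi$, so it concentrates. Hence $\cL<1-\epsilon$ for all datasets of size at most $c(1-\epsilon)d^{\ell-1}$, with probability tending to one. \qed

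\subsection*{Proof of Theorem~\ref{thm:ratio}}

We work in regime (S), where $n_-=O(d^{\ell-1})=o(1/\Lambda)$ and $\Lambda P/(\sigma^2+\tau)\to u$.

\emph{Lower bound.} Take $p=(1-\delta)\nu+\delta q$, which is at most $Mq$. Condition on the number of samples drawn from each component, and apply Lemma~\ref{lem:lower} with $g\to(1-\delta)u$. Then let $\delta\to0$.

\emph{Upper bound.} We check the hypotheses of Lemma~\ref{lem:upper} for an arbitrary sequence $p_0\le Mq$.

The factor $\E_qT^2$ has mean one and is independent of $\phi$. By Jensen's inequality, \eqref{eq:tail} therefore holds with $\phi$ in place of $T$. With probability at least $1-2/w$, simultaneously for all $p_0\le Mq$,
\[
\E_{p_0}(\phi^2-w^2)_+\le M\,\E_q(\phi^2-w^2)_+\le w .
\]
This gives $\E_{p_0}e^2\le(1+o(1))\Lambda$ and $\E_{p_0}[e^2\chi]\le\Lambda\,\E_{p_0}\chi+o(\Lambda)$. It remains to show that $\E_{p_0}\chi\to0$.

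The function $\chi(x)$ is the squared norm of the projection of $k_x$ onto a subspace of $\cH^+$. That subspace is spanned by $e$ and the eigenvectors of $\Sigma'$ with eigenvalue above $\eta$, so its dimension is at most $1+1/\eta$. Hence
\[
\E_q\chi\le(1+1/\eta)/N=O(1/w).
\]
Also
\[
\big|\sqrt{\chi(x)}-\sqrt{\chi(x')}\big|\le\|k_x-k_{x'}\|=\big(2K(1)-2K(x\cdot x')\big)^{1/2},
\]
which is a modulus of continuity independent of $d$. By L\'evy's concentration inequality on the sphere, for each $\delta>0$ there is $c(\delta)>0$ such that $q(\chi>\delta)\le e^{-c(\delta)d}$ for large $d$. Therefore $\E_{p_0}\chi\le\delta+Me^{-c(\delta)d}=\delta+o(1)$.

Lemma~\ref{lem:upper} with $b=0$ and $\sigma_i=\sigma$ now gives the upper bound $u/(1+u)+o(1)$. \qed

\end{document}
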